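\documentclass[11pt]{article}

\usepackage[top=2.5cm, bottom=2.5cm, left=2.5cm, right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\mini}{\mathop{\mbox{minimize}}}
\newcommand{\subj}{\mbox{subject to}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\rmD}{\mathrm{D}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\inte}{int}

\title{The AKKT points that survive every reformulation \\ of a degenerate optimization problem \\ on a Riemannian manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

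\begin{document}

\maketitle

\begin{abstract}
Without a constraint qualification, the stabilized sequential quadratic programming method on Riemannian manifolds certifies a feasible limit only as an approximate Karush--Kuhn--Tucker (AKKT) point. This property depends on how the problem is written. We determine which AKKT points can be removed by rewriting the problem. For every problem, we construct a single reformulation, with additional variables and one smooth constraint, that removes all removable points at once. If the feasible set is locally contractible, as it is for analytic data, the remaining points are exactly those at which the weak slope of the objective on the feasible set vanishes. Additional variables are necessary even for a linear objective on a finite union of polyhedral cones in $\R^5$. Finally, we give explicit optimal formulations of complementarity constraints with independent active gradients and of rank constraints.
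\end{abstract}

{\bf keywords:} AKKT conditions, degenerate problem, reformulation, weak slope, Riemannian optimization

\section{Introduction}
Our subject is the Riemannian nonlinear programming problem (RNLP)
\begin{align}\label{pro:RNLP}
\begin{aligned}
& \mini_{x \in \M} && f(x)
\\
& \subj && g(x) = 0, \quad h(x) \geq 0,
\end{aligned}
\end{align}
where $\M$ is a connected and complete Riemannian manifold of dimension $d$, and $f \colon \M \to \R$, $g \colon \M \to \R^m$, and $h \colon \M \to \R^{\ell}$ are of class $C^2$. The feasible set $S$ is assumed to be nonempty. No constraint qualification (CQ) is imposed, so $S$ can be any nonempty closed subset of $\M$.
\par
In this generality, the Karush--Kuhn--Tucker (KKT) conditions are replaced by sequential conditions, such as the approximate KKT (AKKT) conditions~\cite{AHM} and the complementary AKKT (CAKKT) conditions~\cite{AMS}. Yamakawa and Sato~\cite{YS} formulated AKKT conditions for RNLPs. Recently, Yamakawa and Oka~\cite{YO} developed a Riemannian stabilized sequential quadratic programming (RSSQP) method. They showed that a bounded sequence of its iterates accumulates at a KKT point, an AKKT point, or an infeasible stationary point of the constraint violation. They tested the method on a mathematical program with equilibrium constraints (MPEC) and on a low-rank matrix problem.
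\par
The strength of this guarantee depends on the formulation. Consider minimizing $b$ over $(a,b) \in \R^2$ subject to
\begin{align}\label{eq:L}
ab = 0, \quad a \geq 0, \quad b \geq 0,
\end{align}
which is how complementarity is written in~\cite{YO}. Every point $(0,b)$ with $b>0$ is an AKKT point, as the points $(-1/k,b)$ with multipliers $-k$, $kb$, and $0$ show. All these spurious points disappear if~\eqref{eq:L} is replaced by $(a+b-\sqrt{a^2+b^2})^3=0$. An RNLP offers further freedom: one can add variables and move constraints into or out of the manifold. We therefore ask: \emph{which AKKT points can be removed by reformulating the problem, and is there a best formulation?}
\par
Earlier work on the quality of AKKT points mostly keeps the constraints fixed. The weakest CQ under which AKKT points are KKT points is known~\cite{AMRS,BKMW}, and so is the exact sequential condition produced by safeguarded augmented Lagrangian methods~\cite{AHMRS}. It follows from~\cite{AMRS} that a point which is stationary with respect to the limiting normal cone of $S$ is an AKKT point for any constraints describing $S$. For MPECs, particular algorithms are known to reach C-stationary or only weakly stationary points~\cite{ISU,KS}, and C-stationary points govern the topology of the lower level sets~\cite{JRS}. The effect of smooth parametrizations on stationary points is studied in~\cite{LKB2}. Separately, the weak slope~\cite{DM,IS,Katriel} defines critical points on arbitrary metric spaces, and the persistence of topological critical points under variational approximation is a familiar principle; see, for example,~\cite{JS}. To our knowledge, no general way of removing the other AKKT points has been given.
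\par
In this paper, we answer both parts of the question. We define a set of \emph{essential} points that depends only on $S$ and $f$. For locally contractible $S$, it is the zero set of the weak slope. A standard deformation argument shows that essential points cannot be removed. Our main result is the converse: \emph{every RNLP has a reformulation with one smooth constraint whose AKKT points are exactly the essential points.} The construction adds variables, and we prove that it must. For a certain cone in $\R^5$, an inessential point is an AKKT point for all constraints describing the cone in $\R^5$. We also compute the essential points for the two constraint structures tested in~\cite{YO}. For MPECs with independent active gradients, they are the C-stationary points. For rank constraints, they are the points that are stationary among matrices of the same rank.
\par
Section~\ref{sec:pre} fixes the notation and recalls the optimality conditions. Section~\ref{sec:ess} defines reformulations and essential points. Section~\ref{sec:main} constructs the optimal reformulation and proves the main theorems. Section~\ref{sec:app} treats complementarity and rank constraints, and Section~\ref{sec:con} closes with open questions.

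\section{Preliminaries}\label{sec:pre}
Smooth means $C^\infty$. We write $\dist$ for the distance between two points or from a point to a set, and $B(x,\delta)$ for a closed ball, which is compact by completeness. The componentwise positive part of $v$ is $[v]_+$. We omit the base point from Riemannian norms. The following standard facts are used freely~\cite{Lee1,Lee2}. Every closed subset of a manifold is the zero set of a smooth nonnegative function. Every embedded submanifold has a tubular neighborhood. The manifold $\M$ embeds as a closed submanifold of $\R^{2d+1}$.
\par
Let $L(x,y,z) \coloneqq f(x) - y^{\top} g(x) - z^{\top} h(x)$.

\begin{definition}[{\cite{AMS,YS}}]
A point $x \in S$ is an AKKT point of~\eqref{pro:RNLP} if there are $x_k \to x$, $y_k \in \R^m$, and $z_k \in \R^{\ell}_+$ such that
\[
\| \grad_x L(x_k,y_k,z_k) \| \to 0, \quad \langle z_k, [h(x_k)]_+ \rangle \to 0.
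\]
It is a CAKKT point if these sequences can be chosen so that, in addition,
\begin{align}\label{eq:CAKKT}
\sum_{i=1}^m |[y_k]_i\, g_i(x_k)| + \sum_{j=1}^{\ell} |[z_k]_j\, h_j(x_k)| \to 0.
\end{align}
\end{definition}

Neither notion depends on the Riemannian metric. The RSSQP method obtains its AKKT points as limits of approximate stationary points of the merit function
\[
F(x;y,z,\sigma) \coloneqq f(x) + \frac{1}{2\sigma} \| \sigma y - g(x) \|^2 + \frac{1}{2\sigma} \| [\sigma z - h(x)]_+ \|^2,
\]
where $\sigma \to 0$ and the estimates $(y,z)$ remain bounded~\cite[Step~4.3]{YO}.

\begin{definition}[{\cite{DM}}]
The weak slope of $f|_S$ at $x \in S$ is the supremum of all $c \geq 0$ for which there are $\delta>0$ and a continuous map $\Gamma \colon (S \cap B(x,\delta)) \times [0,\delta] \to S$ satisfying $\dist(\Gamma(u,t),u) \leq t$ and $f(\Gamma(u,t)) \leq f(u) - ct$.
\end{definition}

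A closed, locally contractible subset of a manifold is a retract of one of its neighborhoods~\cite{Borsuk}. Semianalytic sets, and in particular semialgebraic sets, are triangulable and hence locally contractible~\cite{BCR,Loj}.

\section{Reformulations and essential points}\label{sec:ess}
The definitions in this section concern a pair $(S,f)$, where $S \subset \M$ is closed and $f$ is of class $C^1$. We first specify the changes of formulation that are allowed.

\begin{definition}\label{def:ref}
A pair $(\widetilde S,\widetilde f)$ on a connected and complete Riemannian manifold $\widetilde{\M}$ is a reformulation of $(S,f)$ if there are a continuous map $\iota \colon S \to \widetilde S$ and a locally Lipschitz map $\pi$ from a neighborhood of $\widetilde S$ to $\M$ such that
\[
\pi(\widetilde S) \subset S, \quad f \circ \pi \leq \widetilde f ~\text{ on } \widetilde S, \quad \pi \circ \iota = \mathrm{id}_S, \quad \widetilde f \circ \iota = f ~\text{ on } S.
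\]
A reformulation of problem~\eqref{pro:RNLP} is an RNLP whose feasible set and objective form such a pair.
\end{definition}

This covers other constraints describing $S$, slack and squared slack variables, epigraph formulations, and the transfer of constraints into or out of the manifold. The point $x$ is represented in the new problem by $\iota(x)$.
\par
To handle arbitrary closed sets, we allow small errors in the definition of the weak slope.

\begin{definition}\label{def:ess}
A point $x \in S$ is inessential for $(S,f)$ if there are $c>0$ and $\delta>0$ with the following property. For every $\ve>0$, there is a continuous map $\Gamma \colon (S \cap B(x,\delta)) \times [0,\delta] \to \M$ satisfying
\begin{align}\label{eq:def}
\dist(\Gamma(u,t),u) \leq t, \quad f(\Gamma(u,t)) \leq f(u) - ct + \ve, \quad \dist(\Gamma(u,t),S) \leq \ve.
\end{align}
Otherwise, $x$ is essential. The set of essential points is denoted by $E$.
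\end{definition}

The next three statements are proved in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:basic}
The following assertions hold.
\begin{description}
\item[{\rm (i)}] The set $E$ is closed and contains all local minimizers of $f$ on $S$.
\item[{\rm (ii)}] For fixed $S$ and $x$, whether $x$ is essential depends only on $\grad f(x)$. The gradients for which it is essential form a closed set.
\item[{\rm (iii)}] If $x$ is essential, then $\iota(x)$ is essential for every reformulation. Moreover, being essential is a local property, invariant under $C^1$ changes of coordinates and changes of metric.
\end{description}
\end{lemma}

\begin{proposition}\label{prop:slope}
Suppose that $S$ is locally contractible. Then, $x \in S$ is essential if and only if the weak slope of $f|_S$ at $x$ is zero.
\end{proposition}

\begin{lemma}\label{lem:cone}
Let $S \neq \{0\}$ be a closed semialgebraic cone in $\R^n$, and let $f$ be linear and negative on $S \setminus \{0\}$. Then, the origin is inessential if and only if the base $K \coloneqq S \cap \{ f=-1 \}$ is contractible.
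\end{lemma}

\section{An optimal reformulation and its AKKT points}\label{sec:main}
We begin with the easier direction. It shows that essential points are limits of approximate stationary points of the merit function, whatever parameters are used.

\begin{proposition}\label{prop:nec}
Let $x^* \in E$, let $0<\sigma_k \to 0$, and let $\{(\widehat y_k,\widehat z_k)\} \subset \R^m \times \R^{\ell}_+$ be bounded. Then, there are $x_k \to x^*$ such that $\| \grad F(x_k;\widehat y_k,\widehat z_k,\sigma_k) \| \to 0$ and~\eqref{eq:CAKKT} holds for
\[
y_k \coloneqq \widehat y_k - g(x_k)/\sigma_k, \quad z_k \coloneqq [\widehat z_k - h(x_k)/\sigma_k]_+.
\]
In particular, $x^*$ is a CAKKT point.
\end{proposition}

\begin{proof}
Write $F_k \coloneqq F(\,\cdot\,;\widehat y_k,\widehat z_k,\sigma_k)$ and $P_k \coloneqq F_k - f \geq 0$. On $S$, we have $P_k \leq \ve_k \coloneqq \frac{\sigma_k}{2}(\|\widehat y_k\|^2 + \|\widehat z_k\|^2)$, and $\ve_k \to 0$. We claim that
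\begin{align}\label{eq:claim}
\inf_{x \in \M} \max \{ \dist(x,x^*), P_k(x), \| \grad F_k(x) \| \} \to 0.
\end{align}
Otherwise, there is $c>0$ such that, for infinitely many $k$, we have $\| \grad F_k \| > c$ on the compact set $W_k \coloneqq \{ x \in B(x^*,c) ; P_k(x) \leq c \}$. Let $C \geq 1$ bound $\|\grad f\|$ on $B(x^*,c)$, and put $\delta \coloneqq c/(3C)$. Take such a $k$ with $\ve_k \leq c/3$. Let $\Gamma$ be the flow of $-\grad F_k/\|\grad F_k\|$, which is locally Lipschitz near $W_k$. For $u \in S \cap B(x^*,\delta)$ and $0 \leq t \leq \delta$, as long as the trajectory stays in $W_k$,
\[
\dist(\Gamma(u,t),u) \leq t, \quad f(\Gamma(u,t)) + P_k(\Gamma(u,t)) \leq f(u) + \ve_k - ct.
\]
Hence $P_k(\Gamma(u,t)) \leq \ve_k + Ct \leq 2c/3$ and $\dist(\Gamma(u,t),x^*) \leq 2c/3$. The trajectory therefore stays in $W_k$ up to time $\delta$. On $W_k$, both $\|g\|$ and $\|[-h]_+\|$ are $O(\sqrt{\sigma_k})$, so compactness gives $\sup_{W_k} \dist(\cdot,S) \to 0$. Thus $x^*$ is inessential, a contradiction.
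\par
Choose $x_k$ for which the maximum in~\eqref{eq:claim} tends to zero. Then $\grad_x L(x_k,y_k,z_k) = \grad F_k(x_k)$ and $P_k(x_k) = \frac{\sigma_k}{2}(\|y_k\|^2 + \|z_k\|^2)$. Moreover, $g(x_k) = \sigma_k(\widehat y_k - y_k)$, and $h_j(x_k) = \sigma_k [\widehat z_k - z_k]_j$ whenever $[z_k]_j>0$. The sum in~\eqref{eq:CAKKT} is consequently at most $3P_k(x_k) + \ve_k$, which tends to zero.
\end{proof}

\subsubsection*{Construction of the constraint}
We now remove all inessential points. First, we assemble the local maps of Definition~\ref{def:ess} into a smooth family of descent curves. These curves may cross, so they need not be trajectories of a vector field. Second, we separate them by recording their starting points in additional variables, a device related to Klee's trick in topology~\cite{Klee}. Third, we build a constraint whose violation does not increase along the separated curves.
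\par
Embed $\M$ as a closed submanifold of $\R^N$. We may use the induced metric, since this changes neither $E$ nor the AKKT points. Until the end of the proof of Proposition~\ref{prop:suf}, $\dist$ denotes Euclidean distance, for which~\eqref{eq:def} remains valid. Choose an open neighborhood $\mathcal T$ of $\M$ on which the nearest-point map $\rho \colon \mathcal T \to \M$ is smooth and $\|\rmD \rho\| \leq 2$. After shrinking $\mathcal T$, extend $f$ to a $C^1$ function on $\R^N$ with $f = f \circ \rho$ on $\mathcal T$.

\begin{lemma}\label{lem:step}
There is a continuous function $\kappa \colon \R^N \setminus E \to (0,\infty)$ with the following property. Let $Q \subset \R^N \setminus E$ be compact, and let $\tau>0$ be sufficiently small, depending only on $Q$. Then, for every $\ve>0$, there are $\eta>0$ and a smooth map $\Phi \colon \R^N \to \R^N$ such that $\|\Phi(p)-p\| \leq \tau$ for all $p$, and
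\[
\dist(\Phi(p),S) \leq \ve, \quad f(\Phi(p)) \leq f(p) - \tau \kappa(p)
\]
for all $p \in Q$ with $\dist(p,S) \leq \eta$.
\end{lemma}

\begin{proof}
Choose a locally finite partition of unity $\{\theta_i\}$ on $\R^N \setminus E$ with compact supports, so fine that each nonempty set $S \cap \supp \theta_i$ lies in a ball from Definition~\ref{def:ess}. Let $c_i$ and $\delta_i$ be the corresponding constants, and put $c_i=\delta_i=1$ if that set is empty. Extend each $\theta_i$ by zero, and define $\kappa \coloneqq \frac{1}{12} \sum_i c_i \theta_i$.
\par
Let $1,\ldots,n$ be the indices whose supports meet $Q$. By uniform continuity, every sufficiently small $\tau \leq \min_{i \leq n} \delta_i$ has the following property: if $\|p_{i-1}-p\| \leq n\tau$ for $i=1,\ldots,n$, then
\begin{align}\label{eq:theta}
\sum_{i=1}^n \theta_i(p_{i-1}) \leq 2, \quad \text{and} \quad \sum_{i=1}^n c_i \theta_i(p_{i-1}) \geq 6\kappa(p) ~\text{ if } p \in Q.
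\end{align}
\par
Given $\ve_i>0$, take a map $\Gamma_i$ satisfying~\eqref{eq:def} with error $\ve_i/2$. By Tietze's theorem, extend the displacement $u \mapsto \Gamma_i(u,\tau\theta_i(u)/3) - u$ from $S \cap \supp\theta_i$ to $\R^N$. Project its value at $p$ onto the ball of radius $\tau\theta_i(p)/3$ about zero, and add $p$. This gives a continuous map $\Phi_i$ with $\|\Phi_i(p)-p\| \leq \tau\theta_i(p)/3$. Since $\Phi_i$ is the identity outside a compact set, there is $\eta_i>0$ such that $\dist(p,S) \leq \eta_i$ implies
\[
\dist(\Phi_i(p),S) \leq \ve_i, \quad f(\Phi_i(p)) \leq f(p) - \tau c_i\theta_i(p)/3 + \ve_i.
\]
Make these choices in the order $i=n,\ldots,1$, so that $\ve_i \leq \eta_{i+1}$ for $i<n$ and $\sum_i \ve_i \leq \frac12 \min\{ \ve, \tau \min_Q \kappa \}$. By~\eqref{eq:theta}, the map $\Psi \coloneqq \Phi_n \circ \cdots \circ \Phi_1$ moves every point by at most $2\tau/3$. For $p \in Q$ with $\dist(p,S) \leq \eta \coloneqq \eta_1$, it satisfies $\dist(\Psi(p),S) \leq \ve/2$ and $f(\Psi(p)) \leq f(p) - \frac32 \tau\kappa(p)$. Any sufficiently close smooth uniform approximation of $\Psi$ can be taken as $\Phi$.
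\end{proof}

The function $\kappa$ is fixed from now on. It is important that it does not depend on $Q$ or $\ve$.

\begin{lemma}\label{lem:curves}
Let $Q \subset \M \setminus E$ be compact, and let $\ve>0$. There are an open set $\Omega \subset \M \times \R$, whose fiber over each $x \in \M$ is an interval containing $0$, and a smooth map $\Lambda \colon \Omega \to \M$ with the following properties.
\begin{description}
\item[{\rm (i)}] $\Lambda(x,0) = x$ and $\|\partial_t \Lambda\| \leq 1$.
\item[{\rm (ii)}] The set $D \coloneqq \{ (x,t) \in \Omega ; \, x \in S, \, t \geq 0, \, \Lambda(x,[0,t]) \subset Q \}$ is compact.
\item[{\rm (iii)}] On $D$, we have $\dist(\Lambda,S) \leq \ve$ and $\partial_t (f \circ \Lambda) \leq -\kappa(\Lambda)/4$.
\end{description}
\end{lemma}

\begin{proof}
Choose $r>0$ such that $Q^+ \coloneqq \{ p \in \R^N ; \dist(p,Q) \leq r \}$ lies in $\mathcal T \setminus E$, and put $\kappa_0 \coloneqq \min_{Q^+} \kappa$. Take $\tau$ so small that Lemma~\ref{lem:step} applies to $Q^+$, that $5\tau < \min\{r,\ve\}$, and that the oscillations of $\nabla f$ and $\kappa$ on every ball of radius $5\tau$ centered in $Q$ are at most $\kappa_0/4$. Fix $n$ such that $n\tau\kappa_0$ exceeds the oscillation of $f$ on $Q^+$.
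\par
Apply Lemma~\ref{lem:step} to obtain pairs $(\Phi_j,\eta_j)$ in the order $j=n,\ldots,1$, with error $\tau$ for $j=n$ and error $\min\{\tau,\eta_{j+1}\}$ for $j<n$. For $x \in \M$, put $p_0(x) \coloneqq x$ and $p_j(x) \coloneqq \Phi_j(p_{j-1}(x))$. If $x \in S \cap Q$, induction and the choice of $n$ give a first index $n_x \in \{1,\ldots,n\}$ with $p_{n_x} \notin Q^+$, and
\begin{align}\label{eq:chain}
\dist(p_j,S) \leq \tau, \quad f(p_j) \leq f(p_{j-1}) - \tau\kappa(p_{j-1}) \quad (1 \leq j \leq n_x).
\end{align}
\par
For each $x \in \M$, consider the polygonal path that visits $p_j(x)$ at time $j$, with its first and last segments extended affinely to all times. Let $\gamma(x,\cdot)$ be its convolution with a fixed nonnegative even mollifier supported in $[-\frac12,\frac12]$. Then $\gamma$ is a linear combination of the $p_j(x)$ with smooth coefficients in $t$, so it is smooth. Moreover,
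\begin{align}\label{eq:gamma}
\gamma(x,0) = x, \quad \|\partial_t\gamma\| \leq \tau, \quad \|\gamma(x,t) - p_j(x)\| \leq (|t-j| + \tfrac12)\tau.
\end{align}
Let $\Omega$ consist of those $(x,t)$ for which $\gamma(x,\cdot)$ stays in $\mathcal T$ on the closed interval between $0$ and $t$. Put $\Lambda \coloneqq \rho \circ \gamma$, so that $\|\partial_t\Lambda\| \leq 2\tau$. We will rescale time at the end.
\par
Suppose that $x \in S \cap Q$, $0 \leq t \leq n_x$, and $(x,t) \in \Omega$. Using the integer nearest to $t$ in~\eqref{eq:chain} and~\eqref{eq:gamma}, we obtain
\begin{align}\label{eq:near}
\|\Lambda(x,t) - \gamma(x,t)\| \leq \dist(\gamma(x,t),S) \leq 2\tau.
\end{align}
Every $(x,t) \in D$ satisfies $t<n_x$, since otherwise $p_{n_x}$ would lie within $3\tau$ of $\Lambda(x,n_x) \in Q$. Hence~\eqref{eq:near} gives $\dist(\Lambda,S) \leq 4\tau < \ve$ and $\gamma(x,[0,t]) \subset Q^+$ on $D$. The last inclusion shows that limits of points of $D$ belong to $\Omega$, and therefore to $D$. As $D \subset Q \times [0,n]$, it is compact.
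\par
Fix $(x,t) \in D$. The vector $\partial_t\gamma$ is a convex combination of differences $p_j - p_{j-1}$ with $-\frac12 \leq t-(j-1) \leq \frac32$. For such $j$, we have $j-1 \leq n_x$ and $\|p_{j-1} - \Lambda\| \leq 4\tau$. Thus $p_{j-1} \in Q^+$, which forces $j \leq n_x$. The segment $[p_{j-1},p_j]$ lies within $5\tau$ of $\Lambda$. By~\eqref{eq:chain} and the choice of $\tau$,
\[
\langle \nabla f(\gamma), p_j - p_{j-1} \rangle \leq f(p_j) - f(p_{j-1}) + \tau\kappa_0/4 \leq -\tau\kappa(\Lambda)/2.
\]
Since $f \circ \Lambda = f \circ \gamma$, it follows that $\partial_t(f \circ \Lambda) \leq -\tau\kappa(\Lambda)/2$. Replacing $t$ by $t/(2\tau)$ completes the proof.
\end{proof}

Put $\widetilde{\M} \coloneqq \M \times \R^{N+1}$, $\widetilde S \coloneqq S \times \{0\}$, and $\widetilde f(x,w) \coloneqq f(x)$. The next lemma provides one layer of the desired constraint.

\begin{lemma}\label{lem:layer}
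Let $Q_0 \subset \M \setminus E$ be compact, and let $V \subset \{ (x,w) ; \|w\|<1 \}$ be an open neighborhood of $\widetilde S$. There is a smooth function $U \colon \widetilde{\M} \to [0,1]$, equal to $1$ near $\widetilde S$ and supported in $V$, such that
\begin{align}\label{eq:layer}
\| \grad \widetilde f(x,w) - \mu \grad U(x,w) \| \geq \kappa(x)/10
\end{align}
for all $\mu \geq 0$ and all $(x,w) \in \supp U$ with $x \in Q_0$.
\end{lemma}

\begin{proof}
Let $Q$ be a compact neighborhood of $Q_0$ in $\M \setminus E$. By compactness, there is $\ve>0$ such that $V$ contains all $(x,w)$ with $x \in Q$, $\dist(x,S) \leq \ve$, and $\|w\| \leq \ve$. Take $\Omega$, $\Lambda$, and $D$ from Lemma~\ref{lem:curves}, and define
\[
e \colon \Omega \to \widetilde{\M}, \quad e(x,t) \coloneqq (\Lambda(x,t), \lambda t x, \lambda t).
\]
Here $\lambda>0$ is so small that $\|(\lambda t x,\lambda t)\| \leq \ve$ and $\|(\lambda x,\lambda)\| \leq 1$ on $D$. Then $K \coloneqq \widetilde S \cup e(D)$ is closed in $\widetilde{\M}$ and contained in $V$.
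\par
We check that $e$ is an embedding. Its last component determines $t$. For fixed $t$, the middle component is an injective immersion of $x$ if $t \neq 0$, and the first component is one if $t=0$. Hence $e$ is an injective immersion. If $e(x_k,t_k) \to e(x,t)$, then $t_k \to t$. It follows that $x_k \to x$, from the middle component if $t \neq 0$, and from $\|\Lambda(x_k,t_k) - x_k\| \leq |t_k|$ if $t=0$.
\par
Choose smooth functions $a,b \colon \M \to [0,\infty)$ with zero sets $S$ and $Q$, respectively. Choose a smooth nonincreasing function $\omega \colon \R \to [0,\infty)$ with zero set $[0,\infty)$. On $\Omega$, define
\[
\psi(x,t) \coloneqq a(x) + \left( \int_0^t b(\Lambda(x,s)) \, ds \right)^2 + \omega(t).
\]
Its zero set is $(S \times \{0\}) \cup D$, and $\partial_t\psi(x,t) \leq 0$ whenever $\Lambda(x,t) \in Q$.
\par
Identify a tubular neighborhood $\mathcal N$ of $e(\Omega)$ with an open part of its normal bundle. Let $\pr \colon \mathcal N \to \Omega$ be the projection, and let $\nu$ be the squared norm in the fibers. The function $v \coloneqq \psi \circ \pr + \nu \geq 0$ has zero set $K$. Let $Z$ be the horizontal lift of $\partial/\partial t$ for the normal connection. This connection preserves norms, so $Z\nu = 0$ and $Zv = (\partial_t\psi) \circ \pr$. Also, $Z = \partial_t e$ on $e(\Omega)$.
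\par
Every $(x,w) \in K$ with $x \in Q_0$ lies in $e(D)$. By Lemma~\ref{lem:curves} and the choice of $\lambda$, it satisfies
\begin{align}\label{eq:open}
\Lambda(\pr(x,w)) \in \inte Q, \quad \|Z\| < 2, \quad Z\widetilde f < -\kappa(x)/5.
\end{align}
Let $\mathcal N_0$ be the set of $(x,w) \in \mathcal N \cap V$ for which $x \notin Q_0$ or~\eqref{eq:open} holds. It is an open neighborhood of $K$. Choose a smooth function $\zeta \colon \widetilde{\M} \to [0,1]$ that equals $1$ near $K$ and is supported in $\mathcal N_0$. The set
\[
Y \coloneqq \{ (x,w) \in \supp\zeta ; \, x \in Q_0 \} \setminus \inte\{ \zeta=1 \}
\]
is compact and disjoint from $K$. Hence $v>\eta$ on $Y$ for some $\eta>0$. Take a smooth nonincreasing function $\chi \colon \R \to [0,1]$ that equals $1$ near $0$ and vanishes on $[\eta,\infty)$. Define $U \coloneqq \zeta \cdot (\chi \circ v)$, extended by zero.
\par
Let $(x,w) \in \supp U$ with $x \in Q_0$. This point satisfies~\eqref{eq:open}, and it is not in $Y$ because $v(x,w) \leq \eta$. Thus $\zeta=1$ near it, and $ZU = \chi'(v) Zv \geq 0$ at it. Consequently, $Z(\widetilde f - \mu U) < -\kappa(x)/5$. Together with $\|Z\|<2$, this proves~\eqref{eq:layer}.
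\end{proof}

\begin{proposition}\label{prop:suf}
There is a smooth function $h_* \colon \M \times \R^{N+1} \to (-\infty,0]$ with zero set $S \times \{0\}$ such that no point $(x^*,0)$ with $x^* \in S \setminus E$ is an AKKT point of
\begin{align}\label{pro:best}
\begin{aligned}
& \mini_{(x,w) \in \M \times \R^{N+1}} && f(x)
\\
& \subj && h_*(x,w) \geq 0.
\end{aligned}
\end{align}
\end{proposition}

\begin{proof}
Let $Q_1 \subset Q_2 \subset \cdots$ be compact subsets of $\M \setminus E$ whose interiors cover $\M \setminus E$. Start with $V_1 \coloneqq \{ \dist(\cdot,\widetilde S) < 1 \}$. Given $V_i$, let $U_i$ be the function of Lemma~\ref{lem:layer} for $Q_i$ and $V_i$, and put
\[
V_{i+1} \coloneqq \inte\{ U_i = 1 \} \cap \{ \dist(\cdot,\widetilde S) < 1/(i+1) \}.
\]
These open sets decrease to $\widetilde S$. Define $h_* \coloneqq \sum_i \ve_i (U_i - 1)$, where the $\ve_i>0$ decrease so fast that the series converges with all derivatives on compact sets. Its zero set is $\widetilde S$. We have $\grad h_* = 0$ on $\widetilde S$ and $\grad h_* = \ve_i \grad U_i$ on $V_i \setminus V_{i+1}$.
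\par
Let $x^* \in S \setminus E$, and choose $j$ with $x^* \in \inte Q_j$. If $(x,w) \in V_j$ and $\grad h_*(x,w) \neq 0$, then $(x,w) \in (\supp U_i) \setminus V_{i+1}$ for some $i \geq j$. Therefore~\eqref{eq:layer} gives
\[
\| \grad \widetilde f(x,w) - z \grad h_*(x,w) \| \geq \min\{ \kappa(x)/10, \|\grad f(x)\| \}
\]
for all $z \geq 0$ and all $(x,w) \in V_j$ with $x \in Q_j$. Taking $\mu=0$ in~\eqref{eq:layer} at $(x^*,0)$ shows that $\grad f(x^*) \neq 0$. The gradient of the Lagrangian is thus bounded away from zero near $(x^*,0)$, uniformly in $z \geq 0$.
\end{proof}

\subsubsection*{Main theorems}
We can now answer the question of the introduction. Recall that $N=2d+1$ is always possible.

\begin{theorem}\label{thm:main}
For every RNLP~\eqref{pro:RNLP} and every $x \in S$, the following assertions are equivalent:
\begin{description}
\item[{\rm (i)}] $x$ is essential;
\item[{\rm (ii)}] $\iota(x)$ is a CAKKT point of every reformulation of~\eqref{pro:RNLP};
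\item[{\rm (iii)}] $\iota(x)$ is an AKKT point of every reformulation of~\eqref{pro:RNLP};
\item[{\rm (iv)}] $(x,0)$ is an AKKT point of the single reformulation~\eqref{pro:best}.
\end{description}
If $S$ is locally contractible, they hold if and only if the weak slope of $f|_S$ at $x$ is zero.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:basic}(iii) and Proposition~\ref{prop:nec} show that (i) implies (ii). Clearly, (ii) implies (iii), and (iii) implies (iv). Proposition~\ref{prop:suf} shows that (iv) implies (i). The last statement is Proposition~\ref{prop:slope}.
\end{proof}

For problem~\eqref{pro:best}, the feasible alternatives in the convergence theorem of~\cite{YO} therefore yield essential points. By Proposition~\ref{prop:nec}, no formulation allows a stronger conclusion to be drawn from approximate stationarity of the merit function alone. We do not claim that each essential point attracts an actual run of the method. Nor is~\eqref{pro:best} intended for computation: $h_*$ depends on $f$ and has infeasible stationary points.
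\par
The variable $w$ vanishes at all feasible points of~\eqref{pro:best} and does not enter the objective. Nevertheless, it cannot be omitted.

\begin{theorem}\label{thm:mazur}
There are a finite union $S \subset \R^5$ of convex polyhedral cones and a linear function $f$ such that the origin is inessential, but is an AKKT point for all $C^2$ constraints on $\R^5$ whose feasible set is $S$.
\end{theorem}

\begin{proof}
Mazur~\cite{Mazur} constructed a compact contractible piecewise linear $4$-manifold $W$ whose double is the $4$-sphere and whose connected boundary is not simply connected. Deleting a point from the other half of the double, we regard $W$ as a polyhedron in $\R^4$. It has an open neighborhood $V = W \cup (\partial W \times [0,1))$ formed by an outer collar. Put
\[
S \coloneqq \{ (tu,t) ; \, u \in W, \, t \geq 0 \}, \quad f(u,t) \coloneqq -t.
\]
The origin is inessential by Lemma~\ref{lem:cone}.
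\par
Suppose that it is not an AKKT point for some constraints $(g,h)$ describing $S$. Let $J \coloneqq \frac12\|g\|^2 + \frac12\|[-h]_+\|^2$. For $\mu \geq 0$, the multipliers $y = -\mu g(x)$ and $z = \mu[-h(x)]_+$ satisfy $\nabla_x L = \nabla f + \mu\nabla J(x)$ and $\langle z,[h(x)]_+ \rangle = 0$. Hence there are $c \in (0,1]$ and $\delta>0$ such that
\[
\| \nabla f + \mu \nabla J(x) \| \geq c \quad (x \in B(0,\delta), ~ \mu \geq 0).
\]
Let $v$ be the element of least norm in $\nabla f + \R_+ \nabla J(x)$. Then $\langle v,\nabla J(x) \rangle \geq 0$ and $\langle v,\nabla f \rangle = \|v\|^2$. Thus $\xi \coloneqq -v/\|v\|^2$ has last component $1$, norm at most $1/c$, and $\langle \nabla J(x),\xi \rangle \leq 0$. Given $\ve>0$, a partition of unity yields a smooth vector field $Z$ on $\R^5$ with last component $1$ such that $\|Z\| \leq 1/c$ everywhere and $ZJ \leq \ve$ on $B(0,\delta)$. Let $\varphi_t$ be its flow.
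\par
Choose $T>0$, independent of $\ve$, such that trajectories starting in $S \cap \{ t \leq T \}$ stay in $B(0,\delta)$ for time $T$. For $s \in [0,1]$, define $\Theta_s \colon \R^4 \to \R^4$ by
\[
\varphi_{(1-s)T}(sTu,sT) = (T\Theta_s(u),T).
\]
This is a smooth family, $\Theta_1$ is the identity, $\Theta_s$ is a diffeomorphism for $s>0$, and $\Theta_0$ is constant. For $u \in W$, we have $J(T\Theta_s(u),T) \leq \ve T$. By compactness, a sufficiently small $\ve$ ensures that $\Theta_s(W) \subset V$ for all $s \in [0,1]$.
\par
For small $s_0>0$, the set $\Theta_{s_0}(W)$ lies in the interior of a closed Euclidean ball $B_0 \subset V$. Multiply the time-dependent vector field generating $\Theta_s$, $s \in [s_0,1]$, by a smooth function that has compact support in $V$ and equals $1$ on $\bigcup_s \Theta_s(W)$. Integration from $s=1$ to $s=s_0$ gives a diffeomorphism $\Theta$ of $V$ that agrees with $\Theta_{s_0}$ on $W$. Then $B \coloneqq \Theta^{-1}(B_0)$ is a closed $4$-ball in $V$ containing $W$ in its interior.
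\par
The sphere $\partial B$ separates the two ends of $\partial W \times (0,1)$. Its projection to $\partial W$ therefore has degree $\pm 1$, and so is surjective on fundamental groups. This contradicts the fact that $\partial W$ is not simply connected.
\end{proof}

The last step uses the classical distinction between contractible sets and cellular sets, which are intersections of nested balls~\cite{McMillan}. The proof shows that the AKKT conditions detect this distinction.

\section{Complementarity and rank constraints}\label{sec:app}
For the two structures tested in~\cite{YO}, an optimal formulation can be written explicitly. It needs no additional variables and works for all objectives.
\par
First, let $G,H \colon \M \to \R^m$ be of class $C^2$, and consider
\begin{align}\label{eq:MPEC}
S = \{ x \in \M ; \, G(x) \geq 0, \, H(x) \geq 0, \, \langle G(x),H(x) \rangle = 0 \}.
\end{align}
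The MPEC linear independence CQ (MPEC-LICQ) holds at $x^* \in S$ if the gradients of those $G_i$ and $H_i$ that vanish at $x^*$ are linearly independent. By Sard's theorem, the random instances on the sphere used in~\cite{YO} almost surely satisfy it at all feasible points. The point $x^*$ is C-stationary if
\begin{align}\label{eq:C}
\grad f(x^*) = \sum_{i=1}^m \big( \alpha_i \grad G_i(x^*) + \beta_i \grad H_i(x^*) \big)
\end{align}
for multipliers satisfying $\alpha_i G_i(x^*) = \beta_i H_i(x^*) = 0$ and $\alpha_i\beta_i \geq 0$. Let $\phi(a,b) \coloneqq a+b-\sqrt{a^2+b^2}$ be the Fischer--Burmeister function~\cite{Fischer}. Its cube is of class $C^2$.

\begin{theorem}\label{thm:MPEC}
Suppose that the MPEC-LICQ holds at a point $x^*$ of~\eqref{eq:MPEC}. Then, the following assertions are equivalent:
\begin{description}
\item[{\rm (i)}] $x^*$ is essential;
\item[{\rm (ii)}] $x^*$ is an AKKT point for the constraints $\phi(G_i(x),H_i(x))^3 = 0$, $i=1,\ldots,m$;
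\item[{\rm (iii)}] $x^*$ is C-stationary.
\end{description}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:nec} shows that (i) implies (ii). Assume (ii). Both partial derivatives of $\phi^3$ are nonnegative, so~\eqref{eq:C} holds up to $o(1)$ at points $x_k \to x^*$, with coefficients satisfying $\alpha_i^k\beta_i^k \geq 0$. Since $\nabla\phi(a,0) = (0,1)$ for $a>0$, we have $\alpha_i^k = o(1)\beta_i^k$ if $G_i(x^*)>0$. Symmetrically, $\beta_i^k = o(1)\alpha_i^k$ if $H_i(x^*)>0$. The MPEC-LICQ now implies that the coefficients are bounded, and a convergent subsequence gives (iii).
\par
Assume (iii). Let $I \coloneqq \{ i ; \, G_i(x^*) = H_i(x^*) = 0 \}$, and let $\mathcal L \subset \R^2$ be the set~\eqref{eq:L}. Complete the active functions to a coordinate system centered at $x^*$. By Lemma~\ref{lem:basic}(ii) and (iii), we may assume that $S = \mathcal L^I \times \{0\} \times \R^n$ for some $n$ and that $f$ is linear, with
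\[
f = \sum_{i \in I} (\alpha_i a_i + \beta_i b_i) \quad \text{on } S.
\]
By the closedness in Lemma~\ref{lem:basic}(ii), we may also assume that $\alpha_i\beta_i>0$ for all $i \in I$. Let $I_- \coloneqq \{ i \in I ; \alpha_i<0 \}$. If $I_-$ is empty, the origin is a minimizer and hence essential.
\par
Otherwise, put $f_- \coloneqq \sum_{i \in I_-} (\alpha_i a_i + \beta_i b_i)$. The omitted terms are nonnegative on $S$, so coordinate projection and inclusion make $(S,f)$ a reformulation of $(\mathcal L^{I_-},f_-)$. The map $(a,b) \mapsto (a-b)/\|a-b\|$ is a homeomorphism from the base of the latter cone onto the unit sphere of $\R^{I_-}$, which is not contractible. Lemmas~\ref{lem:cone} and~\ref{lem:basic}(iii) give (i).
\end{proof}

For example, the origin is the strict maximizer of $-a-b$ on~\eqref{eq:L} and is not stationary with respect to the limiting normal cone. It is nevertheless a CAKKT point of every reformulation. Thus no smooth rewriting of complementarity makes AKKT points M-stationary in general.
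\par
Second, the manifold $\M_p$ of $q \times s$ matrices of rank $p$ is incomplete, and for this reason the low-rank experiment in~\cite{YO} is outside the theory of that paper. A natural remedy is to describe its closure by degenerate constraints on $\R^{q \times s}$. The next theorem determines what this can achieve for the rank constraint itself.

\begin{theorem}\label{thm:rank}
Let $1 \leq p < \min\{q,s\}$ and $S = \{ X \in \R^{q \times s} ; \rank X \leq p \}$. Let $P(X)$ be the sum of the squares of all minors of $X$ of order $p+1$. For $X^* \in S$ of rank $k$, the following assertions are equivalent:
\begin{description}
\item[{\rm (i)}] $X^*$ is essential;
\item[{\rm (ii)}] $X^*$ is an AKKT point for the constraint $P(X)=0$;
\item[{\rm (iii)}] $\nabla f(X^*)$ is orthogonal to $T_{X^*}\M_k$.
\end{description}
\end{theorem}

\begin{proof}
Again, (i) implies (ii). Assume (ii), so that $\nabla f(X_j) - y_j\nabla P(X_j) \to 0$ for some $X_j \to X^*$ and $y_j \in \R$. The \L{}ojasiewicz inequality~\cite{Loj} states that $P^{\theta} \leq C\|\nabla P\|$ near $X^*$ for some $\theta \in (0,1)$ and $C>0$. Hence $y_jP(X_j) \to 0$. For fixed square matrices $A$ and $B$, the Cauchy--Binet formula applied to $e^{tA}Xe^{tB}$ gives $|\langle \nabla P(X), AX+XB \rangle| \leq C_{A,B}P(X)$. It follows that $\langle \nabla f(X^*), AX^*+X^*B \rangle = 0$. The matrices $AX^*+X^*B$ form $T_{X^*}\M_k$, so (iii) holds.
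\par
Assume (iii). After permuting rows and columns, the leading $k \times k$ block of $X^*$ is invertible. Use the blocks $X_{11}$, $X_{12}$, $X_{21}$, and $Y \coloneqq X_{22} - X_{21}X_{11}^{-1}X_{12}$ as coordinates, translated so that $X^*$ is the origin. By Lemma~\ref{lem:basic}, we may assume that $S = \{ \rank Y \leq r \}$ with $r \coloneqq p-k$, and that $f = \langle V,Y \rangle$ for some matrix $V$. If $r=0$, then $f$ is constant on $S$, and (i) holds.
\par
Let $r \geq 1$ and $n \coloneqq \min\{q,s\}-k > r$. By Lemma~\ref{lem:basic}(ii), we may assume that $V$ has full rank. After multiplying $Y$ on both sides by invertible matrices, we have $f = -\tr Y_0$, where $Y_0$ is the leading $n \times n$ block of $Y$. Let $S_+$ be the cone of symmetric positive semidefinite $n \times n$ matrices of rank at most $r$. Let $\pi$ send a point to the positive semidefinite part of $(Y_0+Y_0^{\top})/2$. This map is Lipschitz, and $\tr\pi \geq \tr Y_0$. The quadratic form of $Y_0$ vanishes on $\ker Y_0$, so it has at most $\rank Y_0$ positive eigenvalues. Hence $\pi(S) \subset S_+$. With $\iota$ the inclusion, $(S,f)$ is a reformulation of $(S_+,-\tr)$.
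\par
By Lemmas~\ref{lem:cone} and~\ref{lem:basic}(iii), it remains to show that $K \coloneqq S_+ \cap \{ \tr = 1 \}$ is not contractible. Its rank-$j$ part is a manifold without boundary of dimension $d_j \coloneqq nj - j(j-1)/2 - 1$. The rank-$r$ part is open in $K$ and has dimension $d_r \geq 1$. Its complement is empty or has codimension $n-r+1 \geq 2$. In a triangulation of $K$ compatible with rank, every $(d_r-1)$-simplex is therefore a face of exactly two $d_r$-simplices. The sum of all $d_r$-simplices is a nonzero top-dimensional cycle modulo $2$, so $K$ is not contractible.
\end{proof}

In particular, the zero matrix is an AKKT point for every objective and every formulation of the rank constraint. Spurious rank-deficient limits are known for specific first-order methods~\cite{LKB1}. Theorem~\ref{thm:rank} shows that no choice of constraints lets the AKKT conditions exclude them.

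\section{Conclusion}\label{sec:con}
We showed that every RNLP has a reformulation with the smallest possible set of AKKT points. For locally contractible feasible sets, this set is the zero set of the weak slope. Attaining it may require additional variables. For complementarity constraints under the MPEC-LICQ and for rank constraints, it is attained by explicit constraints in the original variables.
\par
Three questions remain open: whether one additional variable always suffices, whether the optimal constraint can always be chosen independently of the objective, and whether it can be chosen semialgebraic and of class $C^2$ for semialgebraic data.

\appendix

\section{Proofs}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Suppose that $x$ is inessential with constants $(c,\delta)$. Then every point of $S \cap B(x,\delta/2)$ is inessential with constants $(c,\delta/2)$, so $E$ is closed. For fixed $t \in (0,\delta]$ and $\ve \to 0$, the points $\Gamma(x,t)$ accumulate at a point of $S \cap B(x,t)$ with value at most $f(x)-ct$. Hence $x$ is not a local minimizer. This proves (i).
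\par
If $\|\grad f_1(x) - \grad f(x)\| < c/2$, shrink $\delta$ until $\|\grad(f_1-f)\| \leq c/2$ on $B(x,2\delta)$. This ball contains a minimizing geodesic from $u$ to $\Gamma(u,t)$. Thus the same maps satisfy~\eqref{eq:def} for $f_1$ with constant $c/2$, which proves (ii).
\par
For (iii), suppose that $\iota(x)$ is inessential with constants $(c,\delta)$. Shrink $\delta$ so that $\pi$ is defined and $C$-Lipschitz on $B(\iota(x),3\delta)$, where $C \geq 1$. Choose $\delta_1 \in (0,\delta]$ with $\iota(S \cap B(x,\delta_1)) \subset B(\iota(x),\delta)$. Given a map $\widetilde\Gamma$ satisfying~\eqref{eq:def} with error $\ve \leq \delta$, put
\[
v \coloneqq \widetilde\Gamma(\iota(u),t/C), \quad \Gamma(u,t) \coloneqq \pi(v)
\]
for $u \in S \cap B(x,\delta_1)$ and $t \in [0,\delta_1]$. Then $\dist(\Gamma(u,t),u) \leq t$. The point $v$ lies within $\ve$ of some $\bar v \in \widetilde S \cap B(\iota(x),3\delta)$. Hence $\dist(\Gamma(u,t),S) \leq C\ve$, and
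\[
f(\Gamma(u,t)) \leq f(\pi(\bar v)) + o(1) \leq \widetilde f(\bar v) + o(1) \leq f(u) - ct/C + o(1)
\]
uniformly as $\ve \to 0$. Thus $x$ is inessential. The definition and this argument are local. Applying the argument to a local $C^1$ diffeomorphism and to its inverse proves the remaining assertions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slope}]
A point with positive weak slope is clearly inessential. Conversely, let $x$ be inessential with constants $c \leq 1$ and $\delta$, and put $t_n \coloneqq 2^{-n}\delta$ for $n \geq 1$. Compose the maps in~\eqref{eq:def}, for sufficiently small errors, with a neighborhood retraction onto $S$. By uniform continuity on compact sets, we obtain continuous maps $\Gamma_n \colon (S \cap B(x,\delta)) \times [0,\delta] \to S$ such that
\[
\Gamma_n(u,0) = u, \quad \dist(\Gamma_n(u,t),u) \leq t + ct_n/8, \quad f(\Gamma_n(u,t)) \leq f(u) - ct + ct_n/8.
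\]
As $t$ increases from $t_{n+1}$ to $t_n$, let $(\alpha(t),\beta(t))$ traverse the polygonal path from $(0,t_{n+1})$ through $(t_n,t_{n+1})$ to $(t_n,0)$. For $u \in S \cap B(x,\delta/2)$, define
\[
\Gamma(u,t) \coloneqq \Gamma_n\big( \Gamma_{n+1}(u,\beta(t)), \alpha(t) \big).
\]
The inner point lies in $B(x,\delta)$, and adjacent definitions agree at $t=t_n$, where both equal $\Gamma_n(u,t_n)$. Since $t_{n+1} \leq \alpha+\beta \leq 3t_{n+1}$ and the two errors add up to $3ct_{n+1}/8$, we have
\[
\dist(\Gamma(u,t),u) \leq 4t, \quad f(\Gamma(u,t)) \leq f(u) - ct/4.
\]
The first inequality shows that $\Gamma(u,0) \coloneqq u$ is a continuous extension. Replacing $t$ by $t/4$ shows that the weak slope is at least $c/16$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
The base $K$ is compact. Let $R \coloneqq \max_{u \in K} \|u\|$. If the origin is inessential, Proposition~\ref{prop:slope} provides $c,\delta>0$ and a map $\Gamma$ satisfying~\eqref{eq:def} with $\ve=0$. For $u \in K$ and $s \in [0,1]$, the point
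\[
v(u,s) \coloneqq \Gamma((1-s)\delta u/R, s\delta) \in S
\]
satisfies $f(v) \leq -(1-s)\delta/R - cs\delta < 0$. Hence $-v/f(v)$ is a homotopy in $K$ from the identity to a constant map.
\par
Conversely, let $C \colon K \times [0,1] \to K$ be continuous, with $C(\cdot,0)$ constant and $C(\cdot,1)$ the identity. For $u \in K$, $\lambda \geq 0$, and $t>0$, put
\[
\Gamma(\lambda u,t) \coloneqq (\lambda+t)\, C(u,\min\{1,\lambda/t\}), \quad \Gamma(\lambda u,0) \coloneqq \lambda u.
\]
This map takes values in $S$. It is well defined and continuous at $\lambda=0$ because $C(\cdot,0)$ is constant. It moves points by at most $3Rt$, so it is also continuous at $t=0$, and it decreases $f$ by exactly $t$. Replacing $t$ by $t/(3R)$ shows that the origin is inessential.
\end{proof}

\end{document}
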